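# An exact depth–accuracy law for graph neural networks of limited bandwidth: Arbitrary aggregation in the contextual stochastic block model

Claude

*Autonomous unpublished manuscript*

**Abstract.** How accurate can a graph neural network with $K$ layers be, if its architecture is otherwise free? We study this question for semi-supervised classification on the two-class contextual stochastic block model, with $N$ nodes, features of dimension proportional to $N$, and average degree $d\to\infty$, $d\le N/2$. In each layer, a node may apply any function to its adjacency list, the earlier states of all nodes, and all features and training labels. This includes convolution, attention and graph transformers. We impose two restrictions: a layer adds $o(d^{1/6})$ bits to the state of a node, and the parameters fitted to the graph itself take $o(N)$ bits. For every fixed $K$, we bound the asymptotic test accuracy by $K$ steps of an explicit scalar recursion. When $d\ge\log N$, a network that convolves one vector per layer comes arbitrarily close to this bound. In that regime, if the graph is informative, no network of fixed depth in the class is Bayes-optimal, and no choice of aggregation replaces even one layer.

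## I. Introduction

### A. Summary of the narrative

Duranthon and Zdeborová [1] used the replica method to compute the accuracy of a deep linear graph convolutional network (GCN) on the contextual stochastic block model (CSBM). They found that a well-tuned network improves with depth. They presented this as progress on a challenge of Morris et al. [2]: to find benchmarks on which depth is necessary.

A computation for one architecture cannot establish necessity. A shallow graph neural network (GNN) with attention, more channels or a new aggregation rule might do as well. Counting hops does not exclude this, since the dense graphs of [1] have diameter two.

We optimize over all architectures whose node states and graph-fitted parameters have limited size. The optimum at each fixed depth has a closed form. Whatever a layer computes, it tells no more about the labels than one convolution of the current posterior mean. The new part of that convolution is in turn a Gaussian observation of the labels, with a known signal-to-noise ratio (snr).

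### B. Further motivations and related work

*1. GNNs on the CSBM.* Bayes-optimal inference in this model is studied in [3–5]. The sharp predictions of [1, 6] concern linear GCNs. At bounded degree and fixed feature dimension, neighborhoods are trees and the best local classifier is known [7]. The effect of depth in the bounded-degree regime is studied in [8]. Tree arguments do not apply to dense graphs or to layers with global attention.

*2. Optimality of message passing.* The closest results are those of Celentano, Montanari and Wu [9] and of Montanari and Wu [10]. They prove that Bayes approximate message passing (AMP) is optimal, iteration by iteration, among methods that alternate a bounded number of matrix–vector products with Lipschitz maps. There are also matrix–vector query bounds for PCA [11], and optimality results among low-degree polynomials [12]. Our layers can apply arbitrary, discontinuous functions to each row of the matrix, and their width can grow with the degree.

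*3. Distributed computing.* Loukas [13] used distributed computing to prove worst-case depth–width bounds for GNNs. Our class corresponds to the broadcast congested clique. Chen and Grossman [14] proved average-case lower bounds in that model when nodes hold independent rows, and asked for an extension to undirected graphs. The obstacle is that each edge is known to both endpoints. We face the same obstacle, and we need exact constants.

### C. Summary of the main results

Theorem 1 bounds the accuracy of every network of fixed depth that obeys the two restrictions, and matches the bound when $d\ge\log N$. It follows from Theorem 2, which treats general side information in place of the features. Corollary 3 gives the depth needed to reach a prescribed accuracy. The proofs are in the appendices and do not use replicas.

## II. Detailed setting

### A. Contextual stochastic block model

The labels $y_i=\pm1$ are independent and uniform. Put $p=d/N$. Each unordered pair $\{i,j\}$ has $\nu\in\{1,2\}$ edge *slots*. Given $y$, the slots are independent, with
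$$
\mathbb P(A_e=1\mid y)=p+\lambda\sqrt{p(1-p)/N}\;y_iy_j .
$$
The case $\nu=1$ is an undirected graph. The case $\nu=2$ is the directed graph of [1], without its uninformative self-loops. The *row* $A_i$ lists all slots at $i$, in both directions.

Set
$$
\Lambda=\sqrt\nu\,\lambda,\qquad \omega=(\nu Np(1-p))^{-1/2},\qquad \bar A_{ij}=\omega\sum_{e=\{i,j\}}(A_e-p),\qquad \bar A_{ii}=0 .
$$
Given $y$, the off-diagonal entries of the symmetric matrix $\bar A$ have mean $\Lambda y_iy_j/N$.

The features are $X=\sqrt{\mu/N}\,yu^T+X^0\in\mathbb R^{N\times M}$, where $u$ and $X^0$ have independent standard Gaussian entries. The labels of a fixed set $R$ of $\lfloor\rho N\rfloor$ nodes are revealed. The *side information* $S$ consists of $X$, $y_R$ and any independent random seeds. The test accuracy $\mathrm{Acc}$ is the expected fraction of nodes outside $R$ that are classified correctly.

Throughout, $N\to\infty$, $N/M\to\alpha\in(0,\infty)$, $d\to\infty$ and $d\le N/2$. The parameters $\lambda\in\mathbb R$, $\mu\ge0$, $\rho$ and $K$ are fixed.

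### B. Analyzed architectures

A *network of depth $K$* starts from a string $T_0$ of $b_0$ bits, which is an arbitrary function of $(A,S)$. For $k=1,\dots,K$, it computes
$$
h_i^{(k)}=\Phi_i^{(k)}(S,T_{k-1},A_i)\in\{0,1\}^b,\qquad T_k=(T_{k-1},h_1^{(k)},\dots,h_N^{(k)}). \tag{1}
$$
Its prediction is a function of $(S,T_K)$. All functions are arbitrary measurable maps and may depend on $N$. The network is *admissible* if
$$
b=o(d^{1/6}),\qquad b_0=o(N). \tag{2}
$$

The bandwidth $b$ is the hidden width times the numerical precision. The features do not count towards it, since every node can read all of $X$.

The string $T_0$ holds the parameters fitted to the graph, by any training procedure. Parameters that depend only on $S$ are unrestricted. A larger set of graph-fitted parameters is covered if the passes that fit it are counted as layers. For example, at infinite regularization the $M$ weights of the $K$-layer GCN of [1] are computed by $K$ convolutions of $y_R$. Run with $O(\log N)$-bit arithmetic, that trained GCN is admissible with depth $2K$ when $d\gg\log^6N$.

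Some restriction of each kind is necessary. With $b$ of order $d\log N$, the nodes can publish their rows in one layer. With $b_0=N$, the parameters can store the Bayes-optimal predictions. We do not claim that the exponent $1/6$ is sharp.

### C. Bayes-optimal performance

With $Z$ standard Gaussian, define
$$
\mathsf m(x)=\mathbb E\tanh(x+\sqrt xZ),\qquad \chi(q)=\frac{\mu^2q}{\alpha(1+\mu q)} .
$$
The function $\mathsf m$ is increasing and concave, with $\mathsf m'(0)=1$ [15]. Hence, for $\rho\in(0,1)$ and $\gamma\ge0$, the equation
$$
q=\rho+(1-\rho)\,\mathsf m(\gamma+\chi(q)) \tag{3}
$$
has a unique solution $q(\gamma)\in(0,1)$. The right side has slope less than one at this solution, so $q$ is continuously differentiable in $(\gamma,\mu)$.

Likewise, $q=\rho+(1-\rho)\mathsf m(\Lambda^2q+\chi(q))$ has a unique solution $q_\infty$. This is the Bayes-optimal fixed-point equation of [3, 4], which serves as the benchmark in [1].

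## III. Asymptotic characterization

### A. The depth–accuracy law

Set $q_{-1}=0$ and, for $k\ge0$,
$$
\gamma_k=\Lambda^2q_{k-1},\qquad q_k=q(\gamma_k). \tag{4}
$$
Define
$$
\Gamma_K=\gamma_K+\chi(q_K),\qquad \mathrm{Acc}_K=\tfrac12\Big(1+\operatorname{erf}\sqrt{\Gamma_K/2}\Big).
$$
The quantities $\Gamma_\infty$ and $\mathrm{Acc}_\infty$ are defined from $q_\infty$ in the same way.

**Theorem 1.** *Consider the setting of Section II, with $\rho\in(0,1)$ and $K$ fixed.*

*(a) Every admissible network of depth $K$ satisfies $\limsup_N\mathrm{Acc}\le\mathrm{Acc}_K$.*

*(b) Suppose also that $d\ge\log N$. For every $\varepsilon>0$, the depth-$K$ network of Section III B, with $b_0=0$ and sufficiently large constants $n$ and $b$, satisfies $\liminf_N\mathrm{Acc}\ge\mathrm{Acc}_K-\varepsilon$.*

Part (a) needs only one property of the features. Let $Y_\gamma=\gamma y+B_\gamma$, where $B$ is an independent Brownian motion in $\mathbb R^N$. Call a pair $(y,S)$, with $y\in\{\pm1\}^N$, *regular* if there is a continuous function $q$ on $[0,\infty)$ such that
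$$
N^{-1}\big|\mathbb E[y\mid S,Y_\gamma]\big|^2\to q(\gamma)\quad\text{in probability, for every }\gamma\ge0 .
$$

**Theorem 2.** *Let $(y,S)$ be regular. Draw the graph as in Section II A, independently of $S$ given $y$, and define $\gamma_K$ by (4). For every admissible network of fixed depth $K$, one can couple $T_K$ and $Y_{\gamma_K}$, given $(y,S)$, so that*
$$
I(y;T_K\mid S,Y_{\gamma_K})=o(N),\qquad \mathbb E\big|\mathbb E[y\mid S,T_K,Y_{\gamma_K}]-\mathbb E[y\mid S,Y_{\gamma_K}]\big|^2=o(N).
$$

### B. A matching network

The matching network is the AMP of [3–5], rescheduled so that the features are processed repeatedly between two uses of the graph. Let $\operatorname{th}(x)_i$ equal $y_i$ for $i\in R$ and $\tanh x_i$ otherwise.

Start with $\phi^0=m^{-1}=0$ and $\tilde\gamma_0=0$. For $k=0,\dots,K$, set $\hat u=0$, $m=\operatorname{th}(\phi^k)$ and $\tilde q=\rho+(1-\rho)\mathsf m(\tilde\gamma_k)$. Then repeat $n$ times
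$$
\begin{aligned}
\hat u&\leftarrow\big(\sqrt{\mu/N}\,X^Tm-\mu(1-\tilde q)\hat u\big)/(1+\mu\tilde q),\\
m&\leftarrow\operatorname{th}\Big(\phi^k+\sqrt{\mu/N}\,X\hat u-\frac{\mu\,m}{\alpha(1+\mu\tilde q)}\Big),\\
\tilde q&\leftarrow\rho+(1-\rho)\,\mathsf m(\tilde\gamma_k+\chi(\tilde q)).
\end{aligned}\tag{5}
$$
Call the results $m^k$ and $\tilde q_k$. If $k<K$, set
$$
\phi^{k+1}=\Lambda\bar Am^k-\Lambda^2(1-\tilde q_k)\,m^{k-1},\qquad\tilde\gamma_{k+1}=\Lambda^2\tilde q_k . \tag{6}
$$
In (6), each entry $(\bar Am^k)_i$ is rounded to $b$ bits, and this rounding is the state $h_i^{(k+1)}$. The prediction is $\operatorname{sign}m^K$. For $\mu=0$, this is a one-channel tanh GCN with a skip connection.

### C. Consequences

In the following, the limit $N\to\infty$ is taken first.

**Corollary 3.** *Let $\lambda\ne0$, and let $\rho\in(0,1)$ in (i)–(iii).*

*(i) The sequence $\mathrm{Acc}_K$ increases strictly to $\mathrm{Acc}_\infty$. With $D=(1-\rho)\mathsf m'(\Gamma_\infty)$,*
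$$
\lim_{K\to\infty}(\mathrm{Acc}_\infty-\mathrm{Acc}_K)^{1/K}=\frac{\Lambda^2D}{1-D\chi'(q_\infty)}\in(0,1).
$$

*(ii) For the directed graph, as $\lambda\to\infty$, the rate $-\lambda^{-2}\log(1-\mathrm{Acc}_K)$ tends to $q_0<1$ if $K=1$, and to the Bayes-optimal value $1$ if $K\ge2$.*

*(iii) Suppose $\mu^2/\alpha<1<\Lambda^2+\mu^2/\alpha$. Fix a target accuracy strictly between $1/2$ and $\lim_{\rho\to0}\mathrm{Acc}_\infty$. As $\rho\to0$, the least $K$ for which $\mathrm{Acc}_K$ reaches the target is*
$$
(1+o(1))\,\frac{\log(1/\rho)}{\log\big(\Lambda^2/(1-\mu^2/\alpha)\big)} .
$$

*(iv) If $\rho=\mu=0$, the prediction $\hat y\in\{\pm1\}^N$ of every admissible network of fixed depth satisfies $\mathbb E|\hat y\cdot y|=o(N)$, however large the fixed value of $\lambda$.*

By (i), when $d\ge\log N$, the network (5)–(6) with $K+1$ layers beats every admissible network with $K$ layers. Part (ii) is the counterpart, for the whole admissible class, of the finding in [1] that the Bayes-optimal rate requires two layers. Part (iii) gives benchmarks whose necessary depth is explicit and arbitrarily large, even on graphs of diameter two.

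### D. Outline of the derivation

We first discard the states of a few random nodes. The edges leading to those nodes become private noise for all other nodes. This lets us compare the network, at a cost of $o(N)$ in relative entropy, with one whose likelihood is a product of smooth factors, one per row (Appendix B).

The product rule then separates the two endpoints of each edge. The gradient of a factor depends only on what one node knows. It is therefore nearly orthogonal to any vector that could not be predicted before the last layer (Appendix C).

Two interpolations based on this fact give the two claims of Section I A, and an induction gives Theorem 2 (Appendix D). Appendix E treats the features.

## IV. Conclusion

Within the admissible class, and for $d\ge\log N$, the best accuracy on the CSBM is determined by depth alone, and convolution attains it in the limit. Three questions remain open: the largest bandwidth for which the law holds, depths that grow with $N$, and networks with order $N$ parameters trained to convergence on the same graph.

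## Appendix A: Information-theoretic tools

A vector or matrix is *bounded* if its entries are bounded uniformly in $N$. The norm $|\cdot|$ is Euclidean, and constants $C$ do not depend on $N$. The entropy $H$ is taken with respect to counting or Lebesgue measure, as appropriate.

We may assume $b\to\infty$. We may also pass to subsequences, because it suffices to prove Theorem 2 along a further subsequence of any subsequence. In Appendices A–D, $S$ is any side information independent of $A$ given $y$.

### 1. Standard inequalities

We use three standard facts [16, 17].

- **Variational inequality.** $\mathbb E_Qf\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^f$.
- **Shearer's inequality.** Let $P$ be a product measure, and take a family of blocks that covers each coordinate at most $r$ times. The relative entropies of the block marginals sum to at most $r\,\mathrm{KL}(Q\|P)$. For the rows of a graph, $r=2$.
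- **Marton's inequality.** If $P$ is a product of $N$ factors, then $Q$ and $P$ have a coupling with expected Hamming distance at most $\sqrt{N\,\mathrm{KL}(Q\|P)/2}$.

Put $\kappa=\omega p(1-p)$. Then $\nu\omega\kappa=1/N$, and $\omega\asymp\kappa/p\asymp d^{-1/2}$. For a bounded symmetric matrix $J$, let $P_J$ be the law with independent slots of means $p_e=p+\kappa J_{ij}$. The true law given $y$ is $P_y:=P_{\Lambda yy^T}$.

Between two such laws, each slot has $\chi^2$-divergence $O(1/N)$. With the variational inequality, this gives
$$
\log\mathbb E_{P_J}\frac{P_J}{P_{J'}}\le CN,\qquad \mathrm{KL}(Q\|P_0)\le2\,\mathrm{KL}(Q\|P_J)+CN. \tag{A1}
$$

### 2. Fresh vectors

Call a bounded random vector $a$ *fresh given* a $\sigma$-field $\mathcal F$ if
$$
\mathbb E\big|\mathbb E[a\mid\mathcal F,W]\big|^2=o(N)\quad\text{for every }W\text{ with }I(a;W\mid\mathcal F)=o(N).
$$
This property depends only on the joint law of $a$ and $\mathcal F$.

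Let $\Pi_\tau=\tau a+B_\tau$, with independent Brownian noise. This observation carries $O(\tau N)$ nats of information. Apply the I-MMSE identity [18] with and without $W$, and subtract. The result is
$$
\int_0^\tau\mathbb E\big|\mathbb E[a\mid\mathcal F,W,\Pi_t]-\mathbb E[a\mid\mathcal F,\Pi_t]\big|^2dt=2I(W;\Pi_\tau\mid\mathcal F)\le2I(a;W\mid\mathcal F). \tag{A2}
$$
The use of a weak auxiliary observation in this way is the pinning idea; see [19].

**Lemma 1.**

*(a) If $a$ is fresh given $\mathcal F$, and $c$ is bounded and $\mathcal F$-measurable, then $\mathbb E|a\cdot c|=o(N)$.*

*(b) Sums of fresh vectors are fresh. A vector $a$ that is fresh given $\mathcal F$ is fresh given any smaller $\sigma$-field, and given $(\mathcal F,W)$ if $I(a;W\mid\mathcal F)=o(N)$. For $\mathcal F'\supset\mathcal F$, the vector $\mathbb E[a\mid\mathcal F']$ is fresh given $\mathcal F$.*

*(c) For bounded $a$, let $e_N(\tau)=N^{-1}\mathbb E|a-\mathbb E[a\mid\mathcal F,\Pi_\tau]|^2$. If $\lim_{\tau\downarrow0}\limsup_N(e_N(0)-e_N(\tau))=0$, then $a-\mathbb E[a\mid\mathcal F]$ is fresh given $\mathcal F$.*

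*(d) For any bounded $a$, along a subsequence there are $\tau_N\to0$ such that $a-\mathbb E[a\mid\mathcal F,\Pi_{\tau_N}]$ is fresh given $(\mathcal F,\Pi_{\tau_N})$.*

*Proof.* For (a), take $W=\operatorname{sign}(a\cdot c)$.

In (b), the claim about $(\mathcal F,W)$ is the chain rule. For the other claims, generate the test variable from the tested vector and the $\sigma$-field, using independent noise. It then has $o(N)$ conditional information about all other variables jointly. The claims follow from the tower property.

For (c), equation (A2) gives
$$
\mathbb E|a-\mathbb E[a\mid\mathcal F,W]|^2\ge Ne_N(\tau)-2I(a;W\mid\mathcal F)/\tau .
$$
Apply Pythagoras, and let $N\to\infty$ and then $\tau\to0$.

For (d), pass to a subsequence on which the monotone functions $e_N$ converge pointwise to some $e$. Choose $\tau_N\to0$ so slowly that $e_N(\tau_N)\to e(0+)$. Now apply (c) to $(\mathcal F,\Pi_{\tau_N})$. ∎

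By (c), if $(y,S)$ is regular, then
$$
y-\mathbb E[y\mid S,Y_\gamma]\ \text{ is fresh given }(S,Y_\gamma). \tag{A3}
$$

### 3. A distance between observations

For two observations $O,O'$ of $(y,S)$, define
$$
\operatorname{dist}(O,O')=\inf\big\{I(y;O\mid S,O')+I(y;O'\mid S,O)\big\},
$$
where the infimum is over couplings given $(y,S)$.

This satisfies the triangle inequality. Write $I[\cdot]=I(y;\cdot\mid S)$, so that the quantity in braces is $2I[O,O']-I[O]-I[O']$. Glue $O$ and $O''$ independently given $(y,S,O')$. Then $I[O,O'']\le I[O,O']+I[O',O'']-I[O']$, and the inequality follows.

The distance does not increase when the same conditionally independent observation is added to both sides, or to $S$. Also, $\operatorname{dist}(Y_\gamma,Y_{\gamma'})\le N|\gamma-\gamma'|/2$.

### 4. Bilinear forms

**Lemma 2.** *Let $A'$ be a random graph whose law has relative entropy $O(N)$ with respect to $P_0$. Let $a,c$ be bounded random vectors, with arbitrary dependence on $A'$. If $\mathbb E|a|^2=o(N)$, then $\mathbb E\,a^T\bar A'c=o(N)$. Moreover, for fixed $L\ge1$ and large $N$,*
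$$
\mathbb E\|\bar A'c\|_1\le CN,\qquad \sum_i\mathbb E\,|(\bar A'c)_i|\,\mathbf 1\{|(\bar A'c)_i|>L\}\le CN/\sqrt L. \tag{A4}
$$

*Proof.* Fix $\beta>0$, and take $N$ so large that $2\beta\omega\le1$. For deterministic $a\in\{0,\pm1\}^N$ and $c\in\{\pm1\}^N$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives
$$
\log\mathbb E_{P_0}e^{\beta a^T\bar Ac}\le2\beta^2\|a\|_1 .
$$
There are $6^N$ such pairs. Apply the variational inequality to $\max_{a,c}(\beta a^T\bar Ac-2\beta^2\|a\|_1)$. For random $a,c$, this yields
$$
\mathbb E\,a^T\bar A'c\le CN/\beta+2\beta\,\mathbb E\|a\|_1 .
$$
Independent unbiased rounding extends the bound to $a,c\in[-1,1]^N$.

For the first claim, let $N\to\infty$ and then $\beta\to\infty$. For (A4), first take $a=\operatorname{sign}(\bar A'c)$ and $\beta=1$. Then restrict $a$ to the entries exceeding $L$ in absolute value, and take $\beta=\sqrt L$. ∎

## Appendix B: Smoothing an arbitrary network

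Fix $k$ and write $T=T_k$. Let $\mathcal C_i$ be the set of rows for which node $i$, reading $S$ and $T$, would output $h_i^{(1)},\dots,h_i^{(k)}$. This set contains $A_i$ and is determined by $(S,T_{k-1},h_i^{(k)})$.

Put $\eta=d^{-1/3}$. Take sets of nodes $U^1,\dots,U^\nu$, with union $U$. Call the $\ell$-th slot of a pair *hidden* if it has an endpoint in $U^\ell$.

For $i\notin U$ and a row $x$, form a noisy row $\tilde x$ as follows. Redraw every hidden slot from Bernoulli$(p)$, and do the same to each other slot independently with probability $\eta$. Define
$$
f_i(x)=\begin{cases}\mathbb P(\tilde x\in\mathcal C_i),&i\notin U,\\ 2^{-kb},&i\in U,\end{cases}\qquad F_T(A)=2^{-b_0}\prod_if_i(A_i).
$$
For each $(A,S)$, $F_T(A)$ is a probability distribution on $T$. It describes a run in which $T_0$ and the states of $U$ are uniformly random, while every other node uses its own noisy row.

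Let $A^\circ$ equal $A$ on the visible slots, and redraw its hidden slots from $P_y$.

**Lemma 3.** *The sets $U^\ell$ can be chosen so that*
$$
\mathbb E\log\frac{\mathbb P(T\mid A^\circ,y,S)}{F_T(A^\circ)}=o(N),\qquad \mathbb E\max_{a,c\in[-1,1]^N}a^T(\bar A-\bar A^\circ)c=o(N). \tag{B1}
$$

*Proof.* Conditioning $T$ on $A^\circ$ is the same as conditioning it on the visible slots $A^{\rm vis}$. Let $\mathbb P_0(T\mid A^{\rm vis},S)$ be the law of $T$ when the hidden slots are drawn from $P_0$. By data processing,
$$
\mathbb E\log\frac{\mathbb P(T\mid A^{\rm vis},y,S)}{\mathbb P_0(T\mid A^{\rm vis},S)}\le C|U| .
$$
Distinct nodes outside $U$ have disjoint sets of hidden slots. Dropping the constraints imposed by $T_0$ and by the states of $U$ therefore gives
$$
\mathbb P_0(T\mid A^{\rm vis},S)\le\prod_{i\notin U}P_0(\mathcal C_i\mid A_i^{\rm vis}).
$$
So the first quantity in (B1), which is nonnegative, is at most
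$$
b_0+Cb|U|+\sum_{i\notin U}\mathbb E\big[\log P_0(\mathcal C_i\mid A_i^{\rm vis})-\log f_i(A_i)\big]. \tag{B2}
$$

Let $E_\tau$ be an independent random set that contains each slot with probability $\tau$. Define
$$
\varphi(\tau)=\sum_i\mathbb E\big[-\log P_0(\mathcal C_i\mid A_i\text{ outside }E_\tau)\big].
$$
A law supported on a set of measure $\epsilon$ has relative entropy at least $\log(1/\epsilon)$. The chain rule and Shearer's inequality thus give
$$
0\le\varphi(\tau)\le\sum_i\mathbb E\,\mathrm{KL}\big(\mathrm{law}(A_i\mid S,T)\,\|\,P_0\big)\le2H(T)+CN\le CNb .
$$

Let $\tau_l=1-(1-\eta)^l$. By telescoping, some $l<\lceil\eta^{-1/2}\rceil$ satisfies
$$
\varphi(\tau_{l+1})-\varphi(\tau_l)\le CNb\sqrt\eta,\qquad\tau_l\le\sqrt\eta .
$$
Put each node in each $U^\ell$ independently with probability $\tau_l$. Given $i\notin U$, the hidden slots of row $i$ have the law of $E_{\tau_l}$, and its redrawn slots have the law of $E_{\tau_{l+1}}$.

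Apply Jensen's inequality to $-\log f_i$. The average over $U$ of the sum in (B2) is then at most $(1-\tau_l)^\nu(\varphi(\tau_{l+1})-\varphi(\tau_l))$. Hence the average of (B2) is at most $b_0+CNb\,d^{-1/6}=o(N)$. By Markov's inequality, we can fix sets for which the first claim holds and $|U|=o(N)$.

Given $y$, the matrix $\bar A-\bar A^\circ$ is centered and involves at most $\nu N|U|$ slots. As in Lemma 2, the second quantity in (B1) is at most $CN/\beta+C\beta|U|$, for each fixed $\beta$ and large $N$. ∎

The functions $f_i$ are positive. For a slot $e$ of row $i$, define
$$
g_{i,e}(x)=\frac{f_i(x^{e=1})-f_i(x^{e=0})}{f_i(x^{e=1})+f_i(x^{e=0})} .
$$
The next bound is a discrete form of the usual logarithmic gradient estimate for the heat flow.

**Lemma 4.** *For every row $x$, $\ \sum_e(x_e+p)\,g_{i,e}(x)^2\le12\,\eta^{-1}\log(1/f_i(x))$.*

*Proof.* Only visible slots of nodes $i\notin U$ contribute. For such a slot, $\pi_e=\mathbb P(\tilde x_e\ne x_e)\ge\eta(x_e+p)/3$.

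Let $\pi'_e$ be the probability of the same event given $\tilde x\in\mathcal C_i$. The conditioned law has relative entropy $\log(1/f_i(x))$ with respect to a product measure. Shearer's inequality and the Hellinger lower bound on relative entropy give
$$
\sum_e\pi_e\big(\sqrt{\pi'_e/\pi_e}-1\big)^2\le\log(1/f_i(x)).
$$

Let $x'$ be $x$ with slot $e$ flipped. Then $f_i(x')$ lies between $f_i(x)$ and $\mathbb P(\tilde x\in\mathcal C_i\mid\tilde x_e\neq x_e)$. So $\varrho=f_i(x')/f_i(x)$ lies between $1$ and $\pi'_e/\pi_e$. Finally, $|g_{i,e}|=|\varrho-1|/(\varrho+1)\le2|\sqrt\varrho-1|$. ∎

## Appendix C: Integration by parts given the network states

Keep the notation of Appendix B. Fix $\sigma\in(0,1]$ and a bounded vector $c=c(S,T)$. Let $v=\bar A^\circ c+\sigma\xi$, where $\xi$ is an independent standard Gaussian vector. Define
$$
\mathcal Z(J,x)=\mathbb E_{A\sim P_J}\Big[F_T(A)\,e^{-|x-\bar Ac|^2/2\sigma^2}\Big],\qquad \mathcal L(J,x)=(2\pi\sigma^2)^{-N/2}\mathcal Z(J,x).
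$$
For each $(S,J)$, $\mathcal L$ is a probability density in $(T,x)$. Lemma 3 and data processing give
$$
-\mathbb E\log\mathcal L(\Lambda yy^T,v)\le H(T,v\mid y,S)+o(N). \tag{C1}
$$

Let $y'$ be any random sign vector, $z$ any bounded random vector, and $t\in[0,1]$. Set
$$
J=\Lambda\big((1-t)yy^T+t\,y'y'^T\big),\qquad x=v+z .
$$
Given all variables introduced so far, draw a graph $A^*$ from the Gibbs law $Q^*$ whose partition function is $\mathcal Z(J,x)$. Put
$$
G=\bar A^*-J/N\ \ \text{(with zero diagonal)},\qquad r=(x-\bar A^*c)/\sigma^2 .
$$

**Lemma 5.** *With $C$ independent of $\sigma$,*
$$
\mathbb E|x-\bar A^*c|^2\le C\sigma^2\log(e/\sigma)\,N+2\,\mathbb E|z|^2. \tag{C2}
$$
*With $C$ depending on $\sigma$,*
$$
\mathrm{KL}(\mathrm{law}(A^*)\|P_0)\le CN,\qquad \mathbb E\,\mathrm{KL}(Q^*\|P_J)+\mathbb E\,\mathrm{KL}(Q^*\|P_0)-\mathbb E\log F_T(A^*)\le CNb. \tag{C3}
$$

*Proof.* The number $-\log\mathcal Z$ is the minimum over laws $Q$ of
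$$
\mathrm{KL}(Q\|P_J)-\mathbb E_Q\log F_T+\mathbb E_Q|x-\bar Ac|^2/2\sigma^2, \tag{C4}
$$
and the minimizer is $Q^*$.

For an upper bound, take $Q=\mathrm{law}(A^\circ\mid S,y,y',T,v)$ and average the three terms.

- The first equals $I(A^\circ;T,v,y'\mid S,y)+\mathbb E\log(P_y/P_J)(A^\circ)$. The logarithmic term is $O(N)$, by (A1) and a sum over the $2^N$ values of $y'$. In the chain rule, $y'$ contributes at most $N$. The vector $v$ contributes at most $H(v)-H(\sigma\xi)\le CN\log(e/\sigma)$, by (A4).
- The second equals $H(T\mid A^\circ,S,y)+o(N)$, by (B1).
- The third is at most $N+\mathbb E|z|^2/\sigma^2$.

Therefore
$$
-\mathbb E\log\mathcal Z\le H(T\mid S,y)+CN\log(e/\sigma)+\mathbb E|z|^2/\sigma^2. \tag{C5}
$$
All terms of (C4) are nonnegative. Together with (A1), this proves the second bound in (C3).

For a lower bound, let $\mathcal H=(S,y,y')$. At $Q^*$, the averages of the first two terms of (C4) sum to at least
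$$
\mathbb E\,\mathrm{KL}\big(\mathrm{law}(A^*\mid\mathcal H)\|P_J\big)+I(A^*;T\mid\mathcal H)+H(T\mid A^*,\mathcal H).
$$
The last two terms sum to $H(T\mid\mathcal H)\ge H(T\mid S,y)-N$. Comparing with (C5) proves (C2). With (A1) and convexity, it also proves the first bound in (C3). ∎

**Lemma 6.** *Let $a,a'$ be bounded vectors, defined before $A^*$ is drawn. If $k\ge1$, assume that both are fresh given $\mathcal F=(S,T_{k-1})$. Then, uniformly in $t$,*
$$
\mathbb E\,a^TGa'=\frac1N\,\mathbb E\big[(r\cdot a)(a'\cdot c)+(r\cdot a')(a\cdot c)\big]+o(N). \tag{C6}
$$

*Proof.* Constants may depend on $\sigma$. By (C2), $\mathbb E|r|^2\le CN$. If $k=0$, the factors $f_i$ are constant, and Steps 1 and 5 are omitted.

*Step 1: pinning.* Let $W_i$ consist of $A_i^*$, $h_i^{(k)}$, and independent unbiased two-valued roundings of $a_i$ and $a_i'$. Shearer's inequality and (C3) give
$$
\sum_iI(a,a';W_i\mid\mathcal F)\le CNb .
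$$
Apply (A2) to the pair $(a,a')$. For some $\tau\le d^{-1/4}$, the observation $\Pi=\Pi_\tau$ satisfies
$$
\sum_i\mathbb E\big|\mathbb E[(a,a')\mid\mathcal F,\Pi,W_i]-\mathbb E[(a,a')\mid\mathcal F,\Pi]\big|^2\le CNb\,d^{1/4}. \tag{C7}
$$

By freshness, $\mathbb E[(a,a')\mid\mathcal F,\Pi]$ has mean squared norm $o(N)$. Subtracting it from $(a,a')$ changes the left side of (C6) by $o(N)$, by Lemma 2 and (C3). It changes the right side by $o(N)$, by Cauchy–Schwarz. From now on, $a$ and $a'$ denote these centered vectors.

*Step 2: one slot.* A slot $e=\{i,j\}$ enters four factors of the Gibbs weight. These are $f_i$, $f_j$, and the Gaussian factors of coordinates $i$ and $j$. Define $\tilde g_{i,e}$ from the $i$-th Gaussian factor in the way that $g_{i,e}$ is defined from $f_i$.

Let $p_e^*$ be the conditional probability that $A_e^*=1$, given everything else. Its odds are those of $p_e$, multiplied by the four ratios $(1+g)/(1-g)$. With sums over these four values of $g$,
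$$
\Big|p_e^*-p_e-2p(1-p)\sum g\Big|\le C(p_e^*+p)\Big(\sum g^2+\frac1d\Big). \tag{C8}
$$
If every $|g|\le1/2$, this follows from Taylor's formula and $p_e=p(1+O(d^{-1/2}))$. Otherwise $\sum g^2\ge1/4$, and the left side is at most $p_e^*+Cp$.

We insert (C8) into
$$
a^TGa'=\sum_{e=\{i,j\}}(a_ia'_j+a_ja'_i)\,\omega\,(A_e^*-p_e).
$$

*Step 3: the remainder.* The values $g$ do not depend on $A^*_e$. In expectation we may therefore replace $p_e^*$ by $A_e^*$ on the right of (C8). By Lemma 4 and (C3), the terms $g_{i,e}^2$ contribute at most $C\omega Nb/\eta\le CNb\,d^{-1/6}=o(N)$.

A direct computation gives $\tilde g_{i,e}=\tanh\big(\tfrac12\omega c_j(r_i+O(\omega))\big)$. Hence
$$
\tilde g_{i,e}^2+1/d\le C\min\{1,(1+r_i^2)/d\}.
$$
Let $n_i$ be the positive part of (degree of $i$ in $A^*$) $-\,4d$. The remaining terms contribute at most $C\omega\sum_i\mathbb E(1+r_i^2+n_i)$.

Under $P_0$ we have $\mathbb Ee^{n_i}\le2$. The variational inequality, Shearer's inequality and (C3) then give $\sum_i\mathbb En_i\le CN$. So this contribution is also $o(N)$.

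*Step 4: the Gaussian factors.* We have $2\tilde g_{i,e}=\omega c_jr_i+O(\omega^2(1+r_i^2))$ and $\nu\omega\kappa=1/N$. The terms linear in $\tilde g$ therefore sum to the right side of (C6).

*Step 5: the network factors.* Define $D_i\in\mathbb R^N$ by $(D_i)_j=2\kappa\sum_{e=\{i,j\}}g_{i,e}(A_i^*)$. The terms linear in $g$ sum to
$$
\sum_i\big[a_i\,(D_i\cdot a')+a'_i\,(D_i\cdot a)\big].
$$
Since $\kappa^2\le p/N$, Lemma 4 and (C3) give $\sum_i\mathbb E|D_i|^2\le Cb/\eta$.

The vector $D_i$ is determined by $(\mathcal F,W_i)$. Replace the scalar factors $a_i,a_i'$ by their rounded versions, which leaves the expectation unchanged. Then condition the $i$-th term on $(\mathcal F,\Pi,W_i)$. By Cauchy–Schwarz and (C7), the expectation of the sum is at most, in absolute value,
$$
C(b/\eta)^{1/2}(Nb\,d^{1/4})^{1/2}=Cb\,d^{7/24}\sqrt N=o(N).\qquad∎
$$

## Appendix D: The effect of one layer

### 1. A layer reveals no more than one convolution

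**Lemma 7.** *Let $k\ge1$ and $m=\mathbb E[y\mid S,T_{k-1}]$. Assume that $y-m$ is fresh given $(S,T_{k-1})$. Let $\Xi$ be any random variable, and draw $y'$ from the law of $y$ given $(S,T_{k-1},\Xi)$, using new randomness. Then*
$$
I(y;T_k\mid S)\le I(y;T_{k-1},\Xi\mid S)+\Lambda\,\mathbb E\,(y-y')\cdot\bar Am+o(N).
$$

*Proof.* Use Appendix C with $c=m$ and $z=0$, and write $J_t$ for $J$. Since $\mathcal L$ is a density, $H(T,v\mid y',S)\le-\mathbb E\log\mathcal L(J_1,v)$. With (C1), this gives
$$
I(y;T,v\mid S)-I(y';T,v\mid S)\le\mathbb E\log\mathcal L(J_0,v)-\mathbb E\log\mathcal L(J_1,v)+o(N). \tag{D1}
$$
By data processing, $I(y';T,v\mid S)\le I(y;T_{k-1},\Xi\mid S)$.

We now evaluate the right side of (D1). Write $\langle\cdot\rangle$ for the average under $Q^*$. Then
$$
\frac{d}{dt}\log\mathcal L(J_t,v)=\sum_{e=\{i,j\}}\frac{\kappa\,\dot J_{ij}}{p_e(1-p_e)}\,\langle A_e^*-p_e\rangle,\qquad \frac{\kappa}{p_e(1-p_e)}=\omega+O(1/d).
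$$
By (C3) and the Hellinger bound, $\mathbb E\sum_e(\sqrt{\langle A^*_e\rangle}-\sqrt{p_e})^2\le CNb$. Hence $\mathbb E\sum_e|\langle A_e^*-p_e\rangle|\le CN\sqrt{bd}$, and the $O(1/d)$ term contributes $o(N)$.

Put $a=y-m$ and $a'=y'-m$. Both are fresh, because $(y',S,T_{k-1})$ has the same law as $(y,S,T_{k-1})$. The expected derivative is
$$
\tfrac\Lambda2\,\mathbb E\big[a'^TGa'-a^TGa\big]+\Lambda\,\mathbb E\,(y'-y)^TGm+o(N).
$$
The first term is $o(N)$, by Lemmas 6 and 1(a).

For the second term, Lemma 1(a) shows that $y\cdot m$ and $y'\cdot m$ both equal $|m|^2+o(N)$ in $L^1$. Therefore
$$
(y'-y)^TJ_tm/N=\Lambda(2t-1)(N-y\cdot y')\,|m|^2/N+o(N),
$$
and this integrates to $o(N)$ over $t\in[0,1]$.

By (C2), replacing $\bar A^*m$ with $v$ costs at most $CN\sigma\sqrt{\log(e/\sigma)}$. By (B1) and the independence of $\xi$, replacing $v$ with $\bar Am$ costs $o(N)$. Integrate over $t$ and substitute in (D1). Then let $\sigma\to0$ after $N\to\infty$. ∎

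### 2. The new part of the convolution is Gaussian

The next lemma plays the role that Gaussian conditioning plays in AMP theory [10, 20]. Here the conditioning is on the states of an arbitrary network. The vector $w$ corresponds to the Onsager term, and we will not need its value.

**Lemma 8.** *Let $T=T_k$, and let $c=c(S,T)$ be bounded. If $k\ge1$, assume that $c$ is fresh given $(S,T_{k-1})$. Assume that $|c|^2/N$ and $y\cdot c/N$ both tend in probability to $s\ge0$. For every $\varepsilon>0$, along a subsequence there exist*

- *a variable $\Pi$ with $I(y,A;\Pi\mid S)=o(N)$,*
- *a bounded vector $w=w(S,T,\Pi)$,*
- *a vector $Z\sim\mathcal N(0,sI_N)$ independent of $(y,S,T,\Pi)$,*

*such that $\mathbb E\|\bar Ac-\Lambda sy-w-Z\|_1\le\varepsilon N$ for large $N$.*

*Proof.* Use Appendix C with $J=\Lambda yy^T$. Put $\varsigma=s+\sigma^2$ and $V=v-\Lambda sy$. Let $V^L$ be $V$ clipped to $[-L,L]$, where $L\ge2$ is fixed.

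Apply Lemma 1(d) to $V^L$ and $(S,T)$. This gives an observation $\Pi$ of vanishing snr such that $\Delta=V^L-w$ is fresh given $(S,T,\Pi)$, where $w=\mathbb E[V^L\mid S,T,\Pi]$.

Let $Z^L$ be an independent vector whose entries are i.i.d. with density proportional to $e^{-x^2/2\varsigma}$ on $[-L,L]$. By Lemma 1, $z=Z^L-\Delta$ is fresh given $(S,T,\Pi)$ and given every smaller $\sigma$-field. In particular, $\mathbb E|z\cdot c|=o(N)$.

*Interpolation.* Take $x=v+\theta z$, with $\theta\in[0,1]$. Lemma 6, with $a=z$ and $a'=c$, gives
$$
\mathbb E\,z\cdot(\bar A^*c-\Lambda sy)=s\,\mathbb E\,z\cdot r+o(N).
$$
Since $\bar A^*c=x-\sigma^2r$, this reads
$$
\varsigma\,\mathbb E\,z\cdot r=\mathbb E\,z\cdot(V+\theta z)+o(N).
$$
The derivative of $\log\mathcal L(J,x)$ in $\theta$ is $-z\cdot\langle r\rangle$. By (C2), its mean is $O(N)$ uniformly in $\theta$. Integration gives
$$
\mathbb E\log\mathcal L(J,v)-\mathbb E\log\mathcal L(J,v+z)=\varsigma^{-1}\,\mathbb E\big[z\cdot V+|z|^2/2\big]+o(N). \tag{D2}
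$$

We have $\mathbb E\,\Delta\cdot w=0$. We also have $\Delta\cdot(V-V^L)\ge0$, because $|w_i|\le L$. So the right side of (D2) is at most $(\mathbb E|Z^L|^2-\mathbb E|\Delta|^2)/2\varsigma+o(N)$.

Since $\mathcal L$ is a density and $Z^L$ is independent of the rest,
$$
-\mathbb E\log\mathcal L(J,v+z)\ge H(T\mid y,S)+H(Z^L).
$$
With (C1), the left side of (D2) is therefore at least $H(Z^L)-H(V\mid y,S,T)-o(N)$.

Let $\mathcal H=(y,S,T,\Pi)$. Conditioning on $\Pi$ lowers the entropy of $V$ by $o(N)$. We obtain
$$
H(V\mid\mathcal H)\ge\frac{\mathbb E|\Delta|^2}{2\varsigma}+N\log\int_{-L}^Le^{-x^2/2\varsigma}dx-o(N). \tag{D3}
$$

*Coupling.* Given $\mathcal H$, compare the law of $V$ with the product of the densities
$$
\psi_i(x)=(1-L^{-1})\,\mathcal N(x;w_i,\varsigma)+(2L)^{-1}e^{-(|x|-L)}\,\mathbf 1\{|x|>L\}.
$$
They satisfy
$$
-\log\psi_i(V_i)\le\frac{\Delta_i^2}{2\varsigma}+\frac12\log(2\pi\varsigma)+\frac2L+C_\varsigma|V_i|\,\mathbf 1\{|V_i|>L\}.
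$$
By (D3) and (A4), the mean relative entropy is at most $\epsilon(L)N+o(N)$, where $\epsilon(L)\to0$ as $L\to\infty$.

Apply Marton's inequality, and then couple each $\psi_i$ to its Gaussian component. This gives $Z^\circ\sim\mathcal N(0,\varsigma I_N)$, independent of $\mathcal H$. The expected fraction of coordinates with $V_i-w_i\ne Z_i^\circ$ tends to zero as $N\to\infty$ and then $L\to\infty$.

By (A4), a uniformly chosen entry of $V$ is asymptotically uniformly integrable. By Jensen's inequality, so is a uniformly chosen entry of $w$, uniformly in $L$. Hence $\mathbb E\|V-w-Z^\circ\|_1/N\to0$ in the same order of limits.

Set $Z=\sqrt{s/\varsigma}\,Z^\circ$. By (B1), replacing $v$ with $\bar Ac$ and $Z^\circ$ with $Z$ costs at most $2\sigma N+o(N)$. Choose $\sigma$ small, and then $L$ large. ∎

### 3. Proof of Theorem 2

We strengthen the network one layer at a time, keeping its original states. We also add finitely many Gaussian observations of $y$, of vanishing snr, to $S$. By (A3), these additions preserve regularity and the function $q$.

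We prove by induction that
$$
\operatorname{dist}(T_k,Y_{\gamma_k})=o(N). \tag{D4}
$$
For $k=0$, this holds because $H(T_0)=o(N)$. Put $m_{-1}=0$, and assume (D4) for some $k$.

*The posterior mean.* Use Lemma 1(d) to enlarge $S$ so that $y-m_k$ is fresh given $(S,T_k)$, where $m_k=\mathbb E[y\mid S,T_k]$. This preserves (D4) and the freshness of $y-m_{k-1}$.

Take a coupling that realizes (D4). By freshness and (A3), both $m_k$ and $\mathbb E[y\mid S,Y_{\gamma_k}]$ are within mean squared distance $o(N)$ of $\mathbb E[y\mid S,T_k,Y_{\gamma_k}]$. Thus $|m_k|^2/N\to q_k$ in probability. By Lemma 1(a), also $y\cdot m_k/N\to q_k$.

Let $c=m_k-m_{k-1}$ and $s=q_k-q_{k-1}$. For $k\ge1$, the vector $c=\mathbb E[y-m_{k-1}\mid S,T_k]$ is fresh given $(S,T_{k-1})$, by Lemma 1(b). Hence $c\cdot m_{k-1}/N\to0$. It follows that $|c|^2/N\to s$ and $y\cdot c/N\to s$.

*The strengthened layer.* In layer $k+1$, let node $i$ append a $b$-bit rounding of $(\bar Am_k)_i$ to its state. The network remains admissible. By (A4), the rounding can be chosen with mean $\ell^1$ error $o(N)$.

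Apply Lemma 8 to $c$, and put $\tilde V=\Lambda sy+Z$. Up to a mean $\ell^1$ error of $\varepsilon N+o(N)$:

1. $\bar Am_k=\bar Am_{k-1}+\bar Ac$ is a function of $(S,T_k,\tilde V,\Pi)$;
2. $\tilde V$ is a function of $(S,T_{k+1},\Pi)$.

*First comparison.* Apply Lemma 7 to layer $k+1$, with $\Xi=(\tilde V,\Pi)$. The vector $y-y'$ has conditional mean zero given $(S,T_k,\Xi)$. By statement 1,
$$
|\mathbb E\,(y-y')\cdot\bar Am_k|\le2\varepsilon N+o(N).
$$
The independence of $Z$ gives $I(y;\Pi\mid S,T_k,\tilde V)\le I(y;\Pi\mid S,T_k)=o(N)$. Therefore
$$
I(y;T_{k+1}\mid S)\le I(y;T_k,\tilde V\mid S)+C\varepsilon N+o(N). \tag{D5}
$$

*Second comparison.* Clip the function in statement 2 at $\pm\varepsilon^{-1/2}$. Its mean squared distance from $\tilde V$ is then at most $C\sqrt\varepsilon N$ for large $N$. Let $\tilde V'$ be $\tilde V$ plus independent Gaussian noise of variance $\varepsilon^{1/4}$. The Gaussian capacity bound and $I(y;\Pi\mid S,T_{k+1})=o(N)$ give
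$$
I(y;\tilde V'\mid S,T_{k+1})\le C\varepsilon^{1/4}N+o(N). \tag{D6}
$$

*End of the induction.* Both $\tilde V$ and $\tilde V'$ are Gaussian observations of $y$, with noise independent of $(y,S,T_k)$. Their snrs are $\Lambda^2s$ and $\Lambda^2s-O(\varepsilon^{1/4})$. By (D5) and (D6),
$$
\begin{aligned}
\operatorname{dist}\big(T_{k+1},(T_k,\tilde V')\big)&\le2I(y;\tilde V'\mid S,T_{k+1})+I(y;T_{k+1}\mid S)-I(y;T_k,\tilde V'\mid S)\\
&\le C\varepsilon^{1/4}N+o(N).
\end{aligned}
$$
By (D4), the pair $(T_k,\tilde V')$ is at distance $o(N)$ from $(Y_{\gamma_k},\tilde V')$. The snrs of independent Gaussian observations add, and $\gamma_k+\Lambda^2s=\gamma_{k+1}$. Use the triangle inequality, and let $\varepsilon\to0$ along a diagonal subsequence. This proves (D4) for $k+1$.

The original states are functions of the strengthened ones, and the additions to $S$ carry $o(N)$ information. So (D4) at $k=K$ gives the first claim of Theorem 2. The second follows from (A3). ∎

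## Appendix E: State evolution and the CSBM

### 1. Proof of Theorem 1(b)

We use Theorem 2.4 of Wang, Zhong and Fan [21] in the following form. Let $\mathsf W$ be a symmetric $n'\times n'$ matrix with independent centered entries. Suppose that:

- the variances are $O(1/n')$, and uniformly $(1+o(1))/n'$ off the diagonal;
- $n'\max_{i,j}\mathbb E|\mathsf W_{ij}|^l\to0$ for every $l\ge3$;
- the operator norm is almost surely eventually bounded.

Consider an AMP with Lipschitz coordinatewise nonlinearities. Its side-information vectors are independent of $\mathsf W$, and their empirical law converges, with all moments, to a sub-Gaussian limit. If the state-evolution covariances are nonsingular, the iterates follow the Gaussian state evolution in Wasserstein-2 distance.

Condition on $(y,u)$ and take $n'=N+M$. Let $\sqrt{n'}\,\mathsf W$ have off-diagonal block $X^0$. Its two diagonal blocks are $\sqrt N(\bar A-\mathbb E[\bar A\mid y])$ and an auxiliary symmetric Gaussian matrix. The moment condition holds because $d\to\infty$. The norm condition holds for $d\ge\log N$, by [22, Theorem 5.2].

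Each matrix product in (5)–(6) is one block of a product of $\mathsf W$ with a vector supported on one block, plus a rank-one term. As usual [15], replace the scalar overlap in each rank-one term by its limit, and treat $y$, $u$ and the indicators of $R$ and of the blocks as side information. The maps are Lipschitz and the norms are bounded. By induction, this replacement changes each iterate by $o(\sqrt N)$.

The subtracted terms in (5)–(6) are the Onsager corrections. Each new input vector depends strictly monotonically on the newest Gaussian field, on a positive fraction of its coordinates. The covariances are therefore nonsingular. If $\mu=0$ or $\lambda=0$, the corresponding steps are omitted.

The state evolution is as follows.

- The graph field $\phi^k$ has limiting law $\tilde\gamma_ky+\sqrt{\tilde\gamma_k}Z$.
- The numerator defining $\hat u$ has limiting law $\mu\tilde qu+\sqrt{\mu\tilde q}Z'$.
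- The feature field has limiting law $\chi(\tilde q)y+\sqrt{\chi(\tilde q)}Z''$.

The variables $Z$ and $Z''$ are independent, because the vectors that generate them have disjoint supports.

As $n\to\infty$, the inner recursion converges to the solution of (3). Hence $\tilde q_k\to q_k$, and the limiting accuracy tends to $\mathrm{Acc}_K$. By Wasserstein-2 convergence and the Lipschitz bounds, the effect of rounding vanishes as $b\to\infty$. ∎

### 2. Proof of Theorem 1(a)

We show that the side information of the CSBM is regular, with $q$ given by (3). The argument is the area method of [15]. The case $\gamma=0$ corresponds to the semi-supervised Gaussian mixture of [23].

Put $q_u=\mu q/(1+\mu q)$, and let
$$
\mathcal I_N(\mu,\gamma)=N^{-1}I(y,u;X,Y_\gamma\mid y_R).
$$
Run (5) with $Y_\gamma$ in place of $\phi^k$; this involves no graph. As $N\to\infty$ and then $n\to\infty$, it estimates $y$ with mean squared error $1-q$ per entry. It estimates $yu^T$ with error $1-qq_u$ per entry, where we project $\hat u$ onto the ball of radius $2\sqrt M$ to pass to expectations. The I-MMSE identity gives
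$$
\limsup_N\partial_\gamma\mathcal I_N\le\frac{1-q}2,\qquad\limsup_N\partial_\mu\mathcal I_N\le\frac{1-qq_u}{2\alpha}. \tag{E1}
$$

Let $\mathsf i(x)=\frac12\int_0^x(1-\mathsf m)$, so that $\mathsf i(\infty)=\log2$. Define
$$
\mathcal I(\mu,\gamma)=(1-\rho)\,\mathsf i\Big(\gamma+\frac{\mu q_u}\alpha\Big)+\frac{\log(1+\mu q)}{2\alpha}+\frac{\mu(1-q)(1-q_u)}{2\alpha}.
$$
This expression is stationary in $q$ and in $q_u$ at the solution of (3). Its derivatives in $\gamma$ and $\mu$ are therefore the right sides of (E1).

Both $\mathcal I_N$ and $\mathcal I$ vanish at $(0,0)$. At $(\mu,\infty)$, both equal $(1-\rho)\log2+\log(1+\mu)/2\alpha$, up to $o(1)$.

Integrate (E1) along the path $(0,0)\to(\mu,0)\to(\mu,\infty)$. On the second segment, the derivative is dominated by the integrable function $1-\mathsf m(\gamma)$. The totals agree in the limit, so the integrals over every subinterval agree too.

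The derivative $\partial_\gamma\mathcal I_N$ is monotone in $\gamma$, and $q$ is continuous. With (E1), it follows that the minimum mean squared error per label tends to $1-q(\gamma)$ for every $\gamma\ge0$.

By Pythagoras, the output of (5) therefore approximates $\mathbb E[y\mid S,Y_\gamma]$ in normalized mean square as $n\to\infty$. This proves regularity. It also shows that the Bayes accuracy given $(S,Y_\gamma)$ tends to
$$
\tfrac12\Big(1+\operatorname{erf}\sqrt{(\gamma+\chi(q(\gamma)))/2}\Big).
$$

Finally, any prediction based on $(S,T_K)$ has accuracy at most
$$
\frac12+\frac1{2|R^c|}\sum_{i\notin R}\mathbb E\,\big|\mathbb E[y_i\mid S,T_K,Y_{\gamma_K}]\big| .
$$
By Theorem 2, removing $T_K$ from the conditioning changes this by $o(1)$. The resulting quantity tends to $\mathrm{Acc}_K$. ∎

### 3. Proof of Corollary 3

(i) The function $q$ is strictly increasing, and $q_0>q_{-1}$. So $q_k$ increases strictly to the unique fixed point $q_\infty$. By implicit differentiation of (3), the derivative of the map $q_{k-1}\mapsto q_k$ at $q_\infty$ is the stated ratio. It is less than one, because concavity and $\rho>0$ give $D(\Lambda^2+\chi'(q_\infty))<1$. The accuracy gap is of the same order as $q_\infty-q_{K-1}$.

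(ii) We have $\log(1-\mathrm{Acc}_K)\sim-\Gamma_K/2$ and $\Gamma_K\sim2\lambda^2q_{K-1}$. The value $q_0$ does not depend on $\lambda$, while $q_k\to1$ for every $k\ge1$.

(iii) Let $\vartheta=\Lambda^2/(1-\mu^2/\alpha)>1$. The bounds $\mathsf m(x)\le x$ and $\chi(q)\le\mu^2q/\alpha$ give $q_k\le C\rho\,\vartheta^k$. This is the lower bound on the depth.

Conversely, $q_0\ge\rho$. Fix $\vartheta'\in(1,\vartheta)$. For small $\rho$, linearizing (3) gives $q_k\ge\vartheta'q_{k-1}$ as long as $q_k$ stays below a small constant. From that constant, the recursion with $\rho=0$ converges to its positive fixed point, by concavity. The recursion with $\rho>0$ dominates it. A bounded number of further layers therefore reaches the target.

(iv) Here $(y,S)$ is regular with $q=\mathsf m$, so $\gamma_K=0$. Theorem 2 gives $I(y;T_K\mid S)=o(N)$. By Lemma 1(b), $y$ is fresh given $(S,T_K)$, and Lemma 1(a) gives the claim. ∎
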